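# Learning Small Decision Trees with Large Domain: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ordyniak, Paesani and Szeider (IJCAI 2023) proved that learning a decision tree (DT) of minimum size or depth is fixed-parameter tractable in the solution size and the maximum difference, even when features have unbounded domains. We give a short, self-contained proof of their theorem. The algorithm is the usual top-down recursion with one addition: a call that fails returns a small set of examples on which it must fail, and its parent uses this set to discard tests. A small extension also improves their running time for minimum size.

## 1 Introduction

Small decision trees are valued because a person can read them and follow their decisions. Finding an optimal tree for given data is NP-hard [Hyafil and Rivest, 1976]. Parameterized complexity asks which properties of the data make the task tractable, and we consider this question for two problems.

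MINIMUM DECISION TREE SIZE (DTS): given positive and negative examples over integer-valued features and an integer $s$, find a DT with the fewest nodes that classifies them, or report that more than $s$ nodes are needed.

MINIMUM DECISION TREE DEPTH (DTD) is the same problem for depth, with a bound $d$.

Ordyniak and Szeider [2021] showed that both problems are W[2]-hard in the *solution size* ($s$ or $d$). They obtained fixed-parameter tractability (FPT) by adding two parameters. One is the domain size $D$. The other is the *maximum difference* $\delta$, the largest number of features on which a positive and a negative example differ. Eiben *et al.* [2023, Theorem 4] then removed $D$. Our main contribution is a simpler proof of their result.

- *DTS and DTD are FPT in the solution size and $\delta$, with no restriction on the domains (Theorem 2).*

The original proof enumerates minimal support sets and enlarges them by branching sets of features. To find a branching set, it enumerates tree patterns with unknown features and tests their validity. It then computes extremal thresholds and expected examples at every node, and extracts a pool of examples. A further algorithm finds an optimal tree for each resulting feature set.

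We replace all of this by one recursive procedure. When it fails, it returns a *conflict*: a small set of examples that no tree of the requested shape classifies, whichever features the tree uses. A root test must not send a conflict for the left subtree entirely to the left, nor a conflict for the right subtree entirely to the right. The root's feature must therefore vary on the union of two small conflicts, and few features do. We can thus choose features from the root down, and never have to determine the tree's feature set in advance.

For DTS, this proof gives a worse dependence on the parameters than the original. A short additional argument gives a better one (see Table 1).

- *DTS can be solved in time $s^{O(s)}\delta^{s/2}\|E\|^{1+o(1)}$, where $\|E\|$ is the input size (Theorem 6).*

| | DTS | DTD |
|---|---|---|
| Eiben *et al.* [2023] | $s^{O(s^2)}\delta^{s}$ | same scheme with $s=2^d$ |
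| Section 3 | $2^{O(s2^s)}\delta^{2^{s-1}}$ | $2^{O(d2^d)}\delta^{2^{d-1}}$ |
| Section 4 | $s^{O(s)}\delta^{s/2}$ | – |

Table 1: Running times, omitting a factor $\|E\|^{1+o(1)}$.

The proof of Eiben *et al.* is the only earlier one that we know, and the extension to outliers by Gahlawat and Zehavi [2024] builds on it. The witness-tree method [Komusiewicz *et al.*, 2023] is simple and extends to other models [Ordyniak *et al.*, 2026]. However, its running time for $k$ inner nodes, $(\delta D\log k)^k$ times a polynomial [Staus *et al.*, 2025], still has $D$ in the base.

Several of our ingredients are known. The top-down recursion underlies many exact solvers [Aglin *et al.*, 2020], including one that probes midpoints and prunes intervals of thresholds [Brita *et al.*, 2025]. We take nested binary search on thresholds from Ordyniak and Szeider [2021]. Reading candidate features off a few examples is the idea behind the pool sets of Eiben *et al.*, and behind witness trees. Learning from failed subproblems is classical in constraint solving [Dechter, 1990], and Staus *et al.* cache infeasible sets of examples. What we add is the observation that conflicts returned by the recursive calls suffice to make the top-down recursion FPT.

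## 2 Preliminaries

A problem is *FPT* in a parameter $k$ if it can be solved in time $h(k)$ times a polynomial in the input size, for some computable $h$. See Cygan *et al.* [2015] for background.

### 2.1 Classification Problems

A *classification instance* (CI) is a finite set $E=E^+\uplus E^-$ of positive and negative *examples*. Each example is a function $e:F\to\mathbb Z$ on a common finite set $F$ of *features*, whose order we fix arbitrarily. We put $m=|E|$ and write $\|E\|\ge m|F|$ for the input size.

A set $X\subseteq E$ is *uniform* if $X\subseteq E^+$ or $X\subseteq E^-$. A feature *varies* on $X$ if it takes at least two values there. We write $X[f\le t]=\{e\in X: e(f)\le t\}$ and define $X[f>t]$ likewise.

As above, $\delta=\delta_{\max}(E)$ is the largest number of features on which a positive and a negative example of $E$ differ. We assume that $E$ is non-uniform and that $\delta\ge1$, since otherwise both problems are trivial.

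**Observation 1.** *At most $\delta(|Y|-1)$ features vary on a non-uniform set $Y\subseteq E$.*

*Proof.* Take a spanning tree of the complete bipartite graph between $Y\cap E^+$ and $Y\cap E^-$. A feature that varies on $Y$ differs on the two ends of one of its $|Y|-1$ edges. Each edge accounts for at most $\delta$ features. ∎

### 2.2 Decision Trees

A *shape* is a rooted tree in which every inner node has exactly two children, a left one and a right one. Its *size* is its number of nodes, and its *depth* is the largest number of nodes on a root-to-leaf path.

A *decision tree* (DT) is a shape with a sign at each leaf and a *test* $(f,t)$ at each inner node, where $f\in F$ and $t$ is an integer *threshold*. The test sends an example $e$ left if $e(f)\le t$, and right otherwise. A DT *classifies* $X$ if every example of $X$, starting at the root, arrives at a leaf of its own sign.

We replace the values of each feature by their ranks, so that all values lie in $\{1,\dots,m\}$. From now on, all tests have thresholds in $\{0,\dots,m\}$. These tests split $E$ in exactly the same ways as the original ones, so solutions translate in both directions. Note that $(f,m)$ sends every example left and $(f,0)$ sends every example right.

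Let $p=\lfloor\log_2(m+1)\rfloor+1$. We use the standard fact that powers of a logarithm are FPT: for every $K\ge1$,

$$p^K\;\le\;K^{2K}\,p^{\sqrt p}\;=\;K^{2K}\,m^{o(1)}. \tag{1}$$

Indeed, either $p\le K^2$ or $K<\sqrt p$.

## 3 FPT-algorithm

This section contains the whole proof of the main theorem.

**Theorem 2** ([Eiben *et al.*, 2023])**.** *Both DTS and DTD admit an FPT-algorithm whose only parameters are the solution size and $\delta$.*

We try each shape separately. For a shape $H$, an *$H$-conflict* is a set $Y\subseteq E$ that no DT of shape $H$ classifies. A uniform set is classified by giving all leaves the same sign. Hence every conflict is non-uniform, and in particular non-empty.

Algorithm 1 keeps a set $C$ of candidates for the root test. Each *round* of its loop tries one candidate. The round either completes a tree or obtains a conflict, which it uses to delete candidates.

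**Algorithm 1** Finding a DT or a conflict.

**Input:** a shape $H$ and a set $X\subseteq E$
**Output:** a DT of shape $H$ that classifies $X$, or an $H$-conflict $Y\subseteq X$

```
 1  function SOLVE(H, X)
 2    if H is a single node then
 3      return a leaf classifying X if X is uniform, and otherwise
               a set of one positive and one negative example of X
 4    L, R ← left and right subtree of H;  C ← all tests;  Y ← ∅
 5    while C ≠ ∅ do
 6      f ← first feature occurring in C;  t ← lower median of {t' : (f,t') ∈ C}
 7      A ← SOLVE(L, X[f ≤ t]);  B ← SOLVE(R, X[f > t])
 8      if A is a set then
            Y ← Y ∪ A;  delete from C every test that sends all of A left
 9      else if B is a set then
            Y ← Y ∪ B;  delete from C every test that sends all of B right
10      else return the DT with root test (f,t) and subtrees A and B
11    return Y
```

**Lemma 3.** *SOLVE$(H,X)$ returns a DT of shape $H$ that classifies $X$, or an $H$-conflict $Y\subseteq X$.*

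*Proof.* We use induction on $H$. The claim is clear for a single node. Otherwise, $A$ and $B$ are correct outputs by induction, so a tree returned in Line 10 classifies $X$. Every round that does not return deletes $(f,t)$ itself, so the loop ends.

Suppose that Line 11 returns $Y$, which is a subset of $X$, and let $T$ be any DT of shape $H$. The root test of $T$ was deleted in some round. If this happened in Line 8, then $T$ sends all of an $L$-conflict $A\subseteq Y$ into its left subtree. That subtree has shape $L$, so it misclassifies an example of $A$. The case of Line 9 is symmetric. Hence $T$ does not classify $Y$. ∎

### 3.1 Bounding the Number of Rounds

The next lemma is the key step. Once the first feature has been ruled out, only a few others are left.

**Lemma 4.** *If every conflict obtained in Line 7 of a call has at most $g$ examples, then that call has at most $2\delta pg$ rounds.*

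*Proof.* Line 8 deletes all tests $(f,t')$ with $t'\ge t$, and Line 9 deletes all those with $t'\le t$. As $t$ is a median, a round that does not return deletes at least half of the remaining tests on $f$. So each feature is selected in at most $p$ rounds. It remains to show that at most $2\delta g$ features are selected.

Let $f_0$ be the first feature. Before another feature is selected, all tests on $f_0$ are deleted. The test $(f_0,m)$ sends no example right, so it is deleted in Line 8, by some conflict $A_0$. Likewise, $(f_0,0)$ is deleted in Line 9, by some conflict $B_0$.

If a feature does not vary on $A_0\cup B_0$, then every test on it sends all of $A_0\cup B_0$ to the same side. No such test survives both of these deletions. Hence every feature selected after $f_0$ varies on the non-uniform set $A_0\cup B_0$. By Observation 1, at most $1+\delta(2g-1)\le2\delta g$ features are selected in total. ∎

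**Lemma 5.** *If $H$ has depth at most $d$, then SOLVE$(H,X)$ takes time $O((12\delta p)^{K}\|E\|)$, where $K=2^{d-1}$.*

*Proof.* Define $g_1=2$, $r_h=2\delta p\,g_h$ and $g_{h+1}=r_hg_h$. Then $r_1=4\delta p$ and $r_{h+1}=r_h^2$, so $r_h=(4\delta p)^{2^{h-1}}$.

Conflicts returned for shapes of depth at most $h$ have at most $g_h$ examples. This holds for $h=1$ by Line 3. If it holds for $h$, then by Lemma 4 a call on a shape of depth at most $h+1$ has at most $r_h$ rounds. Each round adds at most $g_h$ examples to $Y$, so it holds for $h+1$.

Let $N_h$ be the largest total number of calls for a shape of depth at most $h$. Then $N_1=1$ and $N_{h+1}\le1+2r_hN_h\le3r_hN_h$, so
$$N_d\le3^{d-1}(4\delta p)^{K-1}\le(12\delta p)^K.$$

Apart from recursion, each round and the initialization of each call take $O(\|E\|)$ steps. In particular, the deletions need only the maximum of each feature on $A$, or its minimum on $B$. There are fewer rounds than calls, and the bound follows. ∎

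We can now prove the main theorem.

*Proof of Theorem 2.* A shape is determined by the bit string that records, in preorder, which of its nodes are leaves. So the shapes of size at most $s$ can be listed in time $2^{O(s)}$, and each has depth at most $s$. The shapes of depth at most $d$ have fewer than $2^d$ nodes, so they can be listed in time $2^{O(2^d)}$.

For DTS, run SOLVE$(H,E)$ on the first list in order of size. For DTD, run it on the second list in order of depth. By Lemma 3, the first DT returned is optimal, and if none is returned then no DT within the bound classifies $E$.

By Lemma 5 and (1), the total time for DTD is $2^{O(d2^d)}\delta^{2^{d-1}}\|E\|^{1+o(1)}$. The same bound holds for DTS with $s$ in place of $d$. ∎

## 4 A Faster Algorithm for Size

This section is not needed for Theorem 2. It shows that conflicts also improve the original running time.

**Theorem 6.** *DTS can be solved in time $s^{O(s)}\delta^{s/2}\|E\|^{1+o(1)}$.*

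Conflicts grow in Algorithm 1 because many features are tried at each node. We now prescribe one feature per node and branch on these choices outside the recursion. Here we stay closer to Eiben *et al.* [2023]: the patterns and conflicts below are simplified forms of their DT patterns and pool sets.

Add a feature $\bot$ with value $1$ on every example. This changes neither $\delta$ nor the problem, since a test on $\bot$ can be replaced by $(f,0)$ or $(f,m)$ for any original feature $f$. A *pattern* $P$ is a shape with a feature at each inner node. A DT *follows* $P$ if it has that shape and those features. A *$P$-conflict* is a set of examples that no DT following $P$ classifies. As before, such a set is non-uniform.

**Lemma 7.** *Let $P$ be a pattern with $k$ inner nodes and let $X\subseteq E$. In time $O((3p)^k\|E\|)$ one can find a DT that follows $P$ and classifies $X$, or a $P$-conflict $Y\subseteq X$ with $|Y|\le2(k+1)$.*

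*Proof.* Run Algorithm 1 on patterns, with two changes. In Line 4, put into $C$ only the tests on the feature $f$ of the root. In Line 11, return only $A^*\cup B^*$, where $A^*$ and $B^*$ are the last conflicts used in Lines 8 and 9. Both exist, because $(f,m)$ and $(f,0)$ have been deleted.

Line 8 deletes the thresholds that are at least $\max_{e\in A}e(f)$. This cutoff is at most $t$, and $(f,t)$ survived all earlier rounds, so the cutoff decreases with each execution of the line. Hence every test deleted in Line 8 sends all of $A^*$ left. Symmetrically, every test deleted in Line 9 sends all of $B^*$ right. The proof of Lemma 3 therefore applies to the DTs that follow $P$.

By induction, a returned conflict has at most two examples per leaf, and $P$ has $k+1$ leaves. Each call has at most $p$ rounds and $P$ has depth at most $k+1$. Counting as in Lemma 5 gives at most $(3p)^k$ calls. ∎

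*Proof of Theorem 6.* As before, try the shapes $H$ of size at most $s$ in order of size. Let $H$ have $k$ inner nodes. Then $k\le s/2$, and we may assume $k\ge1$ because $E$ is non-uniform.

Start with the pattern on $H$ that has $\bot$ at every inner node. Given a pattern $P$, apply Lemma 7 to $P$ and $E$, and stop if it finds a DT. Otherwise it finds a conflict $Y$. Branch over all ways to replace one occurrence of $\bot$ in $P$ by a feature that varies on $Y$. By Observation 1 there are at most $k\delta(2k+1)\le3\delta k^2$ branches. Since $\bot$ never varies, a path in the search makes at most $k$ replacements.

Suppose that a DT $T$ of shape $H$ classifies $E$. Call $P$ *compatible* if at each inner node it has either $\bot$ or the feature that $T$ has there. The initial pattern is compatible.

Let a compatible pattern $P$ yield a conflict $Y$. At some $\bot$-node of $P$, the feature of $T$ must vary on $Y$. Otherwise we could replace the test of $T$ at each $\bot$-node by $(\bot,0)$ or $(\bot,m)$ without rerouting any example of $Y$. The resulting DT would follow $P$ and classify $Y$, which is impossible. So some branch is again compatible. As the search is finite, it finds a DT.

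The time per shape is $O((3\delta k^2)^k(3p)^k\|E\|)$, and there are $2^{O(s)}$ shapes. Inequality (1) with $K=k$ gives the stated bound. ∎

## 5 Conclusion

The top-down recursion for decision trees is fixed-parameter tractable on unbounded domains once failed calls return conflicts. Choosing medians leaves logarithmically many rounds per feature, and two conflicts leave few features. This proves the theorem of Eiben *et al.* for size and depth together. Prescribing the features reduces the parameter dependence for size from $s^{O(s^2)}\delta^s$ to $s^{O(s)}\delta^{s/2}$. We do not know whether the factor $s^{O(s)}$ can be replaced by $2^{O(s)}$.
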